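# On the Limits of Linear Representations: AdamW Can Learn Majority Codes Instead

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Rajendran, Ravikumar, Aragam and Veitch explain linear concept representations through the next token objective and the implicit bias of gradient descent. They also report that Adam behaves similarly in simulation. We show that their explanation does not extend to Adam-type optimizers. In their latent conditional model, take an odd number $m\ge3$ of uniform binary concepts, with contexts that reveal one concept each. At polynomial width, from a small random initialization, and with a small step size and stabilizer, full-batch AdamW learns a code made of majority functions. Steering vectors of the *same* concept then have average cosine about $\sqrt{2/(\pi m)}$, and the two sides of a one-step analogy are nearly orthogonal on average. Without weight decay and at sufficiently large width, the small-step limit of Adam keeps this geometry as the excess loss tends to zero, while gradient flow from the same point is nearly linear. Finally, take any positive concept distribution and all contexts revealing at most $r$ concepts. At sufficiently large width, every minimizer of the loss over a large $\ell_\infty$ ball has norm-weighted alignment $O((r/m)^{1/4})$.

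## 1 Introduction

A concept is represented linearly if changing it always moves the representation in the same direction, so that king − queen is parallel to man − woman [PCV24]. To explain why this happens, [JRR+24] introduced a latent variable model of next token prediction. They proved that gradient descent aligns steering vectors on a subproblem involving one concept, and their simulations on the full loss show the same alignment under both SGD and Adam. Language models are usually trained with AdamW, so the natural strengthening of their theorem would cover that optimizer, the cross-entropy loss, and many concepts at once.

We show that this strengthening is false, already for three concepts, and we determine what is learned instead. In our example almost every coordinate of the unembedding becomes a majority vote over the concepts, with random signs. For the exact majority code, king − queen is *orthogonal* to man − woman.

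This has two implications. First, the optimizer can decide whether representations are linear, even when the data, loss, width and initialization are fixed. Second, the failure is easy to miss. The *averaged* steering vectors of the majority code are mutually orthogonal and match the embedding directions, just as they do for a linear code.

The paper proceeds as follows.

1. Section 2 describes the model and the optimizers.
2. Section 3 computes the geometry that AdamW learns when concepts are uniform and each context reveals one of them, and separates it from that of gradient flow. It then treats $\ell_\infty$-constrained minimizers for dependent concepts and longer contexts.
3. Section 4 shows that matching and orthogonality survive on average.
4. Section 5 shows that the advantage of nonlinear codes disappears at width $m$, the width used in the Adam simulations of [JRR+24].

## 2 Problem setting

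### 2.1 Latent conditional model

**Tokens and contexts.** We use the model of [JRR+24] with $\pm1$ notation. Tokens are concept vectors $c\in\{\pm1\}^m$, drawn from a positive distribution $p$. Put $N=2^m$. A context is a vector $d\in\{0,\pm1\}^m$, where $0$ means unknown, and $|d|$ counts its revealed concepts. We write $c\sim d$ if $c$ agrees with the revealed values. The target $p(\cdot\mid d)$ is $p$ conditioned on $c\sim d$.

**The basic instance.** Here $m\ge3$ is odd and $p$ is uniform. The training contexts are the $2m$ pairs $(i,b)$, meaning "$c_i=b$", with equal weights. These are the contexts in the gradient descent theorems of [JRR+24], taken for all concepts together.

### 2.2 Next token prediction

The parameters $\theta=(f,g)$ are lookup tables of embeddings $f(d)\in\mathbb R^w$ and unembeddings $g(c)\in\mathbb R^w$. We call $(f_k,g_k)$ the $k$th *neuron*. On $\mathbb R^w$ we use $\langle u,v\rangle=\frac1w\sum_ku_kv_k$ and its norm $\|\cdot\|$. The factor $1/w$ only changes the units of the parameters and hyperparameters.

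The logits are $L(d,c)=\langle f(d),g(c)\rangle$, and $\hat p(\cdot\mid d)$ is their softmax. With context weights $\pi$, the cross-entropy exceeds its entropy lower bound by
$$\mathcal E(\theta)=\sum_d\pi(d)\,\mathrm{KL}\big(p(\cdot\mid d)\,\|\,\hat p(\cdot\mid d)\big).$$

**Optimizers.** The entries of $\theta_0$ are independent and uniform on $[-\sigma,\sigma]$. Fix $0\le\beta_1\le\beta_2<1$, and write $G_n=\nabla\mathcal E(\theta_{n-1})$. Full-batch AdamW [KB15, LH19] starts from $M_0=V_0=0$ and sets, coordinatewise,
$$M_n=\beta_1M_{n-1}+(1-\beta_1)G_n,\qquad V_n=\beta_2V_{n-1}+(1-\beta_2)G_n^2,$$
$$\theta_n=(1-\eta\lambda)\theta_{n-1}-\eta\,\frac{M_n/(1-\beta_1^n)}{\sqrt{V_n/(1-\beta_2^n)}+\kappa}.$$
Adam is the case $\lambda=0$. Throughout, the stabilizer satisfies $e^{-1/\sqrt\eta}\le\kappa\le\sqrt\eta$.

A *sign flow* is a locally Lipschitz path such that, for almost every $t$ and every coordinate $j$,
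$$|\dot\theta_j+\lambda\theta_j|\le1,\qquad \dot\theta_j+\lambda\theta_j=-\operatorname{sign}\partial_j\mathcal E\quad\text{if }\partial_j\mathcal E\ne0 .$$
Every limit of AdamW as $\eta\to0$ is a sign flow (Lemma 8).

**Notation.**

- $\mathbb E$ is a uniform average, and $\operatorname{avg}_k$ is an average over neurons.
- $\|\theta\|_\infty$ is the largest absolute entry. On $\mathbb R^m$, $x\cdot y$ and $|x|_q$ are unnormalized.
- $\hat g(i)=\mathbb E[c_ig(c)]$ and $a_i=\frac12(f(i,+)-f(i,-))$.
- $\Delta_{c,i}=g(c_{i\to+})-g(c_{i\to-})$ is a steering vector. Its mean is $2\hat g(i)$.
- $C$ denotes an absolute constant, which may change between uses.

## 3 Linearity

In [JRR+24], concept $i$ is *linearly encoded* in the unembedding space if all $\Delta_{c,i}$ lie on one ray. Their experiments measure average cosines, and we use
$$A_i=\mathbb E_{c,c'}\cos(\Delta_{c,i},\Delta_{c',i})=\Big\|\mathbb E_c\frac{\Delta_{c,i}}{\|\Delta_{c,i}\|}\Big\|^2,$$
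where $c,c'$ are independent. Linear encoding means $A_i=1$.

### 3.1 The majority code

For odd $m$, put
$$\mu=2^{1-m}\binom{m-1}{(m-1)/2}\sim\sqrt{\frac2{\pi m}} .$$
For $s\in\{\pm1\}^m$ we have $\mathbb E_c[c_i\operatorname{sign}(s\cdot c)]=\mu s_i$ and $\mathbb E_c|s\cdot c|=m\mu$. Khintchine's inequality $\mathbb E|v\cdot c|\ge|v|_2/\sqrt2$ [Sza76] gives $\mu\ge(2m)^{-1/2}\ge1/m$.

The *majority neuron* $z^s$ is given by
$$f(i,b)=bs_i,\qquad g(c)=\operatorname{sign}(s\cdot c).$$
The *majority code* uses every $s$ equally often. Its logits are $\mu bc_i$.

In this code, coordinate $s$ of $\Delta_{c,i}$ equals $2s_i$ if the other $m-1$ votes are tied, and equals zero otherwise. Hence $A_i=\mu$. Flipping another concept $j$ breaks every tie. Writing $c^{\oplus j}$ for the flipped token, $\Delta_{c,i}$ and $\Delta_{c^{\oplus j},i}$ therefore have disjoint supports.

**Definition 1 (Majority geometry).** Parameters have *majority geometry to accuracy $\delta$* if, for all $i\ne j$,
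$$\big|\sqrt{A_i}-\sqrt\mu\big|\le\delta\qquad\text{and}\qquad\mathbb E_c\big|\cos(\Delta_{c,i},\Delta_{c^{\oplus j},i})\big|\le\delta .$$

Define the margin $\gamma(\theta)=\min_{i,b,c}b\langle f(i,b),\Delta_{c,i}\rangle$. The majority code has margin $2\mu$. Under the same bound $\|\theta\|_\infty\le1$, an affine $g$ has $\sum_i|\hat g_k(i)|\le1$, and so has margin at most $2/m$. Majority thus wins by a factor of order $\sqrt m$. It is also stably optimal.

**Lemma 2 (Stability).** *Let $m\ge3$ be odd and $\|\theta\|_\infty\le1$. Then $\gamma(\theta)\le2\mu$. If $\gamma(\theta)\ge2\mu(1-\varepsilon)$ and $\varepsilon m\le1$, then $\theta$ has majority geometry to accuracy $21\sqrt{\varepsilon m}$.*

The proof is in Appendix A.

### 3.2 Nonlinearity from the dynamics of AdamW

The loss is nonconvex, so optimality of the majority code does not show that training finds it. Our main result follows the trajectory.

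**Theorem 3 (AdamW learns majority geometry).** *Consider the basic instance. Let $0<\lambda\le\sqrt\mu$ and $0<\delta\le e^{-2\mu/\lambda^2}$. There is $\sigma_0(m,\lambda,\delta)>0$ such that the following holds with probability at least $0.99$ whenever $0<\sigma\le\sigma_0$ and $w\ge C(m/\delta)^4$.*

*For every sufficiently small step size $\eta$, all sufficiently late AdamW iterates satisfy $\mathcal E\le2e^{-2\mu/\lambda^2}$ and have majority geometry to accuracy $\delta$.*

The excess loss can be made as small as desired by reducing $\lambda$. The average cosine is nevertheless near $1/2$ for three concepts, and near $\sqrt{2/(\pi m)}$ for large $m$ and small enough $\delta$.

The proof, in Appendix B, has two stages. While the logits are small, the neurons almost decouple. Each follows a piecewise linear system, which we show selects a majority neuron from almost every starting point. After that, the margin of an odd vote protects the gradient signs against finite-width errors, so these errors do not accumulate.

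The next theorem removes weight decay and isolates the role of the optimizer.

**Theorem 4 (The optimizer decides).** *Consider the basic instance with $\lambda=0$, and let $0<\delta\le1$. For every sufficiently small $\sigma>0$ and every $w\ge w_0(m,\delta,\sigma)$, with probability at least $0.98$ both statements below hold.*

*(a) Every sign flow from $\theta_0$ has $\mathcal E\to0$, and has majority geometry to accuracy $\delta$ at all sufficiently large times.*

*(b) Gradient flow from the same $\theta_0$ has $\mathcal E\to0$, and satisfies $\cos(\Delta_{c,i},\Delta_{c',i})\ge1-\delta$ for all $c,c',i$ at all sufficiently large times.*

The proof is in Appendix C. It needs a margin monotonicity argument for soft labels, because each context must also equalize its $N/2$ admissible tokens.

### 3.3 Dependent concepts and longer contexts

When full-batch AdamW (without a stabilizer) converges, its limit is a KKT point of the loss on the box $\|\theta\|_\infty\le1/\lambda$ [XL24]. We can analyze the global minimizers on such a box well beyond the basic instance. For longer contexts we use the norm-weighted alignment
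$$\Lambda=\frac{\sum_i\mathbb E_{c,c'}\langle\Delta_{c,i},\Delta_{c',i}\rangle}{\sum_i\mathbb E_c\|\Delta_{c,i}\|^2}\in[0,1].$$

A model with sufficiently small excess loss that encodes all concepts linearly has $\Lambda=1$. To see this, consider four tokens that differ only in concepts $i$ and $j$. The contexts $(i,+)$ and $(j,+)$ split them into pairs in two different ways, so their unembeddings are not collinear. Their edges then form a parallelogram, and $\Delta_{c,i}$ does not depend on $c$.

**Theorem 5 (Constrained minimizers are nonlinear).** *Let $p$ be any positive distribution, and let $\pi$ be any positive weighting of the contexts with $1\le|d|\le r$. Let $0<\delta\le1$. If $w\ge w_0(m,\delta)$ and $R$ is sufficiently large, then every minimizer of $\mathcal E$ on $\|\theta\|_\infty\le R$ satisfies the following.*

*(a) If $r=1$ and $m\ge3$ is odd, it has majority geometry to accuracy $\delta$.*

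*(b) For all $1\le r\le m$, it has $\Lambda\le C(r/m)^{1/4}$.*

In particular, no Markov random field with full support restores linearity when $r=o(m)$. The proof is in Appendix D.

## 4 Orthogonality

[JRR+24] also predict that embedding and unembedding directions match, and that unrelated concepts are orthogonal. Both predictions remain true for the mean steering vectors $\bar\Delta_i=\mathbb E_c\Delta_{c,i}$.

**Proposition 6.** *Under the hypotheses of the second part of Lemma 2, put $\omega=\sqrt{2\varepsilon m/\mu}$. There are vectors $s^1,\dots,s^m\in\{\pm1\}^w$ such that, for $i\ne j$,*
$$\Big\|\frac{\bar\Delta_i}{2\mu}-s^i\Big\|\le\omega,\qquad|\langle s^i,s^j\rangle|\le4\varepsilon m^2,\qquad\cos(\bar\Delta_i,a_i)\ge\frac{1-\varepsilon}{1+\omega}.$$

The proof is in Appendix A. The proofs of Theorems 3, 4(a) and 5(a) verify these hypotheses, after rescaling, with $\varepsilon=\delta^2/(441m)$. So as $\delta\to0$, a test based on differences of means sees a matched, orthogonal system of directions.

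In the exact majority code, projecting $\Delta_{c,i}$ onto the span of the embeddings gives $\bar\Delta_i$. The example is therefore consistent with results on linearity within a subspace, such as the log-odds theorem of [JRR+24]. That projection retains only a fraction $\mu$ of the squared norm.

## 5 Comparison with experiments

The Adam simulations of [JRR+24] use $w=m$. At that width, nonlinear codes offer no gain in separating admissible from inadmissible tokens.

**Proposition 7.** *Let $w=m$ and $\|\theta\|_\infty\le1$. Suppose the training contexts include all $(i,b)$, and that $L(d,c)-L(d,c')\ge\Gamma$ for each training context $d$ whenever $c\sim d$ and $c'\not\sim d$. Then $\Gamma\le2/m$. The linear code $f(d)=d$, $g(c)=c$ attains this bound.*

*Proof.* Assume $\Gamma>0$, and let $F$ have rows $f(i,+)$. Given $x\in\mathbb R^m$, choose $c$ with $c_ix_i=|x_i|$, and put $y=\frac12(g(c)-g(-c))\in[-1,1]^m$. Then
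$$|F^\top x|_1\ge x\cdot Fy\ge\tfrac12m\Gamma|x|_1 .$$
So $F$ is invertible. The solution of $F^\top x=(1,0,\dots,0)$ has $|x|_1\ge1$, which gives $\Gamma\le2/m$. In the linear code, each disagreement lowers the logit by $2/m$. ∎

Our results thus do not conflict with those simulations. We run no new experiments.

## 6 Literature review

**Linear representations.** The closest work is [JRR+24], whose model and definition we use. Later work relates next token geometry to nuclear norm minimization under Euclidean regularization [ZBVT24], studies which linear properties are identifiable [MLWG24], and derives linear structure from requirements on compositional generalization [UDO26]. [YSL26] solve the alignment dynamics for two concepts under gradient flow and squared loss. In their linear model, imperfect final alignment comes from interaction terms in the inputs and targets. Our basic instance has no such terms in its targets, and gradient flow aligns it.

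**Implicit bias of adaptive methods.** The connection between Adam and $\ell_\infty$ geometry is known [XL24, ZZC24, FST25], as is the approximation of small-step Adam by sign descent [MWE21]. Lemma 8 uses the averaging argument of [XL24]. Appendix C adapts the margin monotonicity method of [LL20], which [TVK25] extended to steepest descent. General results for nonconvex models give first-order optimality conditions, and for Adam they depend on the step size schedule [GV26]. They do not say which stationary point is selected.

Optimizer dependence has also been studied for neural collapse [ZCML26] and factored models [Sin26]. To our knowledge, no earlier work identifies the concept code that AdamW selects from random initialization, or shows that its alignment vanishes as the number of concepts grows.

**Majority codes.** The code itself is classical. It is the optimal one-bit random access code with shared randomness [ALMO08], which is essentially the bound $\gamma\le2\mu$. It also appears as bundling in hyperdimensional computing [Kan09]. The Boolean Fourier analysis we use is standard [O'D14].

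## 7 Conclusion

In the latent conditional model, the next token objective can produce either nearly parallel or nearly orthogonal steering vectors, depending on the optimizer.

Our trajectory theorems concern full-batch training on the basic instance, and they do not quantify how small $\sigma$ and $\eta$ must be. Theorem 4 is in continuous time. Theorem 5 concerns global minimizers and gives no information when $r$ is comparable to $m$. We make no claim that trained language models contain majority codes.

## Appendix A. Stability of the majority code

**Proof of Lemma 2.** Choose $s_{ki}\in\{\pm1\}$ with $s_{ki}\hat g_k(i)=|\hat g_k(i)|$. Put $g_k^*(c)=\operatorname{sign}(s_k\cdot c)$ and $D=\operatorname{avg}_k\mathbb E|g_k-g_k^*|$. Averaging the margin inequalities gives
$$\gamma\le\frac2m\operatorname{avg}_k\sum_i|\hat g_k(i)|=\frac2m\operatorname{avg}_k\mathbb E\big[(s_k\cdot c)g_k(c)\big]\le2\mu-\frac{2D}m .$$
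The last step uses $(s_k\cdot c)g_k=|s_k\cdot c|\,(1-|g_k-g_k^*|)$ and $|s_k\cdot c|\ge1$. Thus $\gamma\le2\mu$, and the second hypothesis gives $D\le\varepsilon m\mu$.

Fix $i$. Let $\Delta_c$ and $\Delta_c^*$ be the steering vectors of $g$ and $g^*$, and put $\ell_c=\operatorname{avg}_k|(\Delta_c-\Delta_c^*)_k|$. Then $\mathbb E\ell_c\le2D$. The entries of $\Delta_c-\Delta_c^*$ are at most $4$ in absolute value. So $U_c=\Delta_c/(2\sqrt\mu)$ and $U_c^*=\Delta_c^*/(2\sqrt\mu)$ satisfy
$$\mathbb E\|U_c-U_c^*\|^2\le2\varepsilon m.\tag{A.1}$$

Let $n_i(c)$ be the fraction of nonzero entries of $\Delta_c^*$. Then $\|U_c^*\|^2=n_i(c)/\mu$ and $\mathbb En_i=\mu$. Since $\operatorname{avg}_k|(\Delta_c)_k|\ge\gamma$, we have $2n_i(c)\ge\gamma-\ell_c$. Therefore
$$\mathbb E|1-n_i/\mu|=2\,\mathbb E(1-n_i/\mu)_+\le2(\varepsilon+\varepsilon m)\le4\varepsilon m.\tag{A.2}$$

Put $e_c=\big\|U_c/\|U_c\|-U_c^*\big\|$. The triangle inequality gives $e_c\le|1-n_i(c)/\mu|+2\|U_c-U_c^*\|$, so $\mathbb Ee_c\le7\sqrt{\varepsilon m}$. Moreover, $\mathbb EU_c^*=\sqrt\mu\,s^i$, where $s^i=(s_{ki})_k$ has norm one. Hence $|\sqrt{A_i}-\sqrt\mu|\le7\sqrt{\varepsilon m}$.

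For $c'=c^{\oplus j}$ with $j\ne i$, we have $U_c^*\perp U_{c'}^*$. It follows that $|\cos(\Delta_c,\Delta_{c'})|\le e_c+2e_{c'}$: this is trivial if $e_c>1$, and otherwise follows from $\|U_c^*\|\le2$. Averaging over $c$ completes the proof. ∎

**Proof of Proposition 6.** The first bound follows from (A.1) and Jensen's inequality. The third follows from the first, together with $\langle a_i,\bar\Delta_i\rangle\ge\gamma$ and $\|a_i\|\le1$.

For the second, choose $l\notin\{i,j\}$. Among $m-1$ uniform signs conditioned to sum to zero, any two have correlation $-1/(m-2)$. Hence
$$\langle s^i,s^j\rangle=-(m-2)\,\mathbb E\big[c_ic_j\,(n_l(c)/\mu-1)\big].$$
Now apply (A.2). ∎

## Appendix B. The dynamics of AdamW

### B.1 Small steps

**Lemma 8.** *Take AdamW runs from a fixed $\theta_0$ with $\eta\to0$. Place $\theta_n$ at time $n\eta$ and interpolate linearly. These paths are uniformly Lipschitz, and every locally uniform subsequential limit is a sign flow. If $\lambda>0$, the same holds after an arbitrary forward time shift of each run.*

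*Proof.* Work in one coordinate. Put $W_n=V_n+\kappa^2$, and set $G_n=V_n=0$ for $n\le0$. Then $(1-\beta_2)G_n^2\le W_n-\beta_2W_{n-1}$. With $\omega_j=(1-\beta_1)\beta_1^j$, Jensen's inequality gives $M_n^2\le\sum_{j\ge0}\omega_jG_{n-j}^2$. Thus
$$(1-\beta_2)M_n^2\le(1-\beta_1)W_n-(\beta_2-\beta_1)\sum_{j\ge0}\omega_jW_{n-1-j}.$$

The normalized update is at most $(1-\beta_1^n)^{-1}|M_n|/\sqrt{W_n}$ in absolute value, so it is uniformly bounded. Iterates and gradients are therefore bounded on bounded time intervals, and for all time if $\lambda>0$. This gives the Lipschitz claim.

Using $x\ge1+\log x$, we also obtain
$$\frac{M_n^2}{W_n}\le1+\frac{\beta_2-\beta_1}{1-\beta_2}\sum_{j\ge0}\omega_j\log\frac{W_n}{W_{n-1-j}} .$$
Over any window of steps, the $j$th logarithm telescopes to $O((j+1)\log(1/\kappa))$. We have $\eta\log(1/\kappa)\to0$, and the factors $(1-\beta_1^n)^{-1}$ contribute a total displacement $O(\eta)$. By Cauchy–Schwarz, every limit satisfies $|\dot\theta+\lambda\theta|\le1$ in this coordinate.

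On an open interval where the limiting gradient is nonzero, $M_n$ and $V_n$ converge locally uniformly to that gradient and its square. Since $\kappa\to0$, the normalized update converges to its sign. ∎

### B.2 A single neuron

For one neuron $z=(f,g)\in\mathbb R^{2m+N}$, define the linear forms
$$h_{(i,b)}(z)=b\,\hat g(i),\qquad h_c(z)=a\cdot c/m .$$
For every coordinate $j$,
$$|h_j(z)|\le\|z\|_\infty,\qquad h_j(z^s)\,z^s_j\ge1/m.\tag{B.1}$$

Suppose all logits are within $\zeta\le1/2$ of $\ell bc_i$, where $\ell\ge0$. When $\zeta=0$, we have $N\hat p=1+bc_i\tanh\ell$, while $Np=1+bc_i$. The perturbation changes $N\hat p$ by at most $2(e^{2\zeta}-1)\le8\zeta$. Since $1-\tanh\ell\ge e^{-2\ell}$,
$$N(p-\hat p)=(1-\tanh\ell)(bc_i+\text{error}),\qquad|\text{error}|\le8\zeta e^{2\ell}.$$
The negative derivatives in $f_k(d)$ and $g_k(c)$ are positive multiples of $\sum_c(p-\hat p)g_k(c)$ and $\sum_d(p-\hat p)f_k(d)$. Consequently, in each neuron $z$,
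$$|h_j(z)|>8\zeta e^{2\ell}\|z\|_\infty\quad\Longrightarrow\quad-\operatorname{sign}\partial_j\mathcal E=\operatorname{sign}h_j(z).\tag{B.2}$$
Under the same assumption, $\mathcal E\le e^{-2\ell}+2\zeta$.

Call $z(\tau)$ a *$\nu$-path* if every coordinate is $1$-Lipschitz and $\dot z_j=\operatorname{sign}h_j(z)$ almost everywhere on $\{|h_j(z)|>\nu\|z\|_\infty\}$.

**Lemma 9.** *For almost every starting point there is a unique $0$-path, and its velocity is eventually equal to some $z^s$.*

*Proof.* Put $y=(\hat g(i))_i$ and $x=(a,y)\in\mathbb R^{2m}$. Away from the hyperplanes $\{y_i=0\}$ and $\{a\cdot c=0\}$, the entire velocity of $z$ is prescribed, and
$$\dot a=\operatorname{sign}y,\qquad\dot y=\chi(a):=\mathbb E[c\,\operatorname{sign}(a\cdot c)] .$$
This velocity is rational and constant on each cell of the arrangement. For almost every start, $x(0)$ lies in no proper rational linear subspace.

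Suppose the path first hits a hyperplane $H$. The hitting point is the image of $x(0)$ under projection along the velocity, which is a rational linear surjection onto $H$. So it lies in no proper rational subspace of $H$. In particular, it lies on no other hyperplane.

Near this point the velocity normal to $H$ is prescribed and constant, including on $H$ itself. It is $c\cdot\operatorname{sign}y$ for $H=\{a\cdot c=0\}$, and $\chi_i(a)$ for $H=\{y_i=0\}$. It is nonzero because the path has reached $H$. Every $0$-path therefore crosses immediately.

The next hitting point, on a hyperplane $H'$, is obtained by projecting along a rational vector transversal to both $H$ and $H'$. This is a rational linear bijection $H\to H'$. By induction, the same reasoning applies at every crossing.

There are only finitely many crossings. Writing $Y=\sum_{j\ne i}a_jc_j$, we have
$$\chi_i(a)=\tfrac12\mathbb E\big[\operatorname{sign}(Y+a_i)-\operatorname{sign}(Y-a_i)\big].$$
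So $\chi_i(a)\ne0$ implies $a_i\chi_i(a)>0$. Just after $y_i$ crosses zero we therefore have $a_iy_i>0$, and neither $|a_i|$ nor $|y_i|$ decreases again. Thus $\operatorname{sign}y$ changes at most $m$ times. Between these changes, $a$ is affine and crosses each hyperplane $\{a\cdot c=0\}$ at most once.

This proves existence and uniqueness. Eventually $\operatorname{sign}y=s$ is constant and $a(\tau)=\tau s+\text{const}$. Because $m$ is odd, $s\cdot c\ne0$ for every $c$. Hence eventually $\operatorname{sign}(a\cdot c)=\operatorname{sign}(s\cdot c)$, and $\dot z=z^s$. ∎

### B.3 Coupling the neurons

Fix $\ell\ge1$ and
$$0<\xi\le\frac{\mu e^{-2\ell}}{128\,m\ell}.\tag{B.3}$$

**Good neurons.** Given $T$ and $\nu$, call a starting point *good with pattern $s$* if every $\nu$-path from it satisfies $\|z(T)/T-z^s\|_\infty<\xi$.

By Lemma 9, we can choose $T\ge1/\xi$ so that the $0$-path from a uniform point of $[-1,1]^{2m+N}$ satisfies this inequality, for some $s$, with probability greater than $1-\xi/2$. A uniform limit of $\nu_n$-paths with $\nu_n\to\nu$ is a $\nu$-path. Arzelà–Ascoli then shows that the good set is open. Together with uniqueness of the $0$-path, it also shows that the good set has probability at least $1-\xi$ for some $\nu\in(0,1]$. Both $T$ and $\nu$ depend only on $m$ and $\xi$.

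Flipping a concept preserves the initial distribution and the class of $\nu$-paths. So the pattern of a good point is uniformly distributed.

Call neuron $k$ good, with pattern $s_k$, if its initial value divided by $\sigma$ is good. Suppose $w\ge Cm/\xi^2$. By Hoeffding's inequality and a union bound, with probability at least $0.99$, at most $2\xi w$ neurons are not good and
$$\Big|\frac1w\sum_{k\text{ good}}bs_{ki}\operatorname{sign}(s_k\cdot c)-\mu bc_i\Big|\le2\xi\qquad\text{for all }i,b,c .$$
We work on this event.

**Locked states.** Call $\theta$ *$R$-locked* if $\|\theta\|_\infty\le(1+\xi)R$ and each good neuron is within $\xi R$ of $Rz^{s_k}$ in sup norm. In such a state, the logits differ from $\mu R^2bc_i$ by at most
$$\big[(2\xi+\xi^2)+2\xi+2\xi(1+\xi)^2\big]R^2\le8\xi R^2 .$$
The three terms account for the good neurons, the sampling error and the remaining neurons.

Assume $\mu R^2\le\ell$. By (B.3), the coefficient of $\|z\|_\infty$ in (B.2) is at most $1/(2m)$. By (B.1), every coordinate of a good neuron satisfies
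$$h_j(z)z_j^{s_k}\ge(1/m-\xi)R>(1+\xi)R/(2m).$$
Therefore
$$-\operatorname{sign}\partial_j\mathcal E=z_j^{s_k}\quad\text{in every coordinate of every good neuron.}\tag{B.4}$$
When $\mu R^2=\ell$, the logit estimate also gives
$$\mathcal E<2e^{-2\ell},\qquad\frac{\gamma(\theta)}{\|\theta\|_\infty^2}\ge\frac{2\mu-16\xi}{(1+\xi)^2}\ge2\mu\Big(1-\frac{10\xi}\mu\Big).\tag{B.5}$$

**Sign flows become locked.** Take any sign flow from $\theta_0$, and set
$$\tau=\frac{e^{\lambda t}-1}\lambda,\qquad Z=(1+\lambda\tau)\theta,\qquad R_t=\frac\tau{1+\lambda\tau},$$
with $\tau=t$ if $\lambda=0$. Then $dZ/d\tau=\dot\theta+\lambda\theta$, so $\|Z\|_\infty\le\sigma+\tau$. Also $\theta/R_t=Z/\tau$.

Choose $\sigma_0$ with $8\sigma_0^2(1+T)^2\le\nu$. For $\tau\le\sigma T$, all logits are at most $\nu/8$ in absolute value. By (B.2), applied with reference logits zero, each rescaled neuron $Z_k(\sigma\,\cdot)/\sigma$ is a $\nu$-path on $[0,T]$. Hence $\theta$ is $R_t$-locked at $\tau=\sigma T$, with strict inequality for the good neurons.

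From then on, while $\mu R_t^2\le\ell$, (B.4) keeps $Z_k-\tau z^{s_k}$ constant for each good neuron. Its permitted size $\xi\tau$ only grows. The flow therefore remains $R_t$-locked throughout this period.

### B.4 Proof of Theorem 3

Take $R=1/\lambda$, $\ell=\mu R^2$ and $\varepsilon=\delta^2/(441m)$. Let $\xi$ be the smaller of $\varepsilon\mu/20$ and the bound in (B.3). Since $\mu^{-2}\le2m$ and $\ell e^{2\ell}\le\delta^{-2}$, the assumed width suffices for Section B.3.

Let $K$ be the compact set in which each good neuron equals $Rz^{s_k}$ and all other coordinates lie in $[-R,R]$. Every point of $K$ is $R$-locked. By continuity, there is $\alpha>0$ such that the following hold within sup-distance $\alpha$ of $K$:

- (B.4);
- $\mathcal E\le2e^{-2\ell}$;
- $\gamma(\theta)\ge2\mu(1-\varepsilon)\|\theta\|_\infty^2$.

By Lemma 2, it suffices to show that the iterates eventually stay in this neighborhood.

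We have $R_t\uparrow R$. By Section B.3, every sign flow from $\theta_0$ approaches $K$, uniformly over the choice of flow. Lemma 8 then shows that, for small $\eta$, AdamW comes within $\alpha/2$ of $K$.

Inside the neighborhood, the good coordinates of any sign flow obey $\dot\theta_j=z_j^{s_k}-\lambda\theta_j$, and the others obey $|\dot\theta_j+\lambda\theta_j|\le1$. So its distance to $K$ contracts at rate at least $\lambda$.

Suppose runs with $\eta\to0$ later left the neighborhood. Shift each run to its last time at distance $\alpha/2$ before its first exit. By Lemma 8, a subsequence converges to a sign flow that starts at distance $\alpha/2$ and stays at distance in $[\alpha/2,\alpha]$ for a positive time. This contradicts the contraction. ∎

## Appendix C. Training without weight decay

Put
$$\psi=\log\frac1{2mN\mathcal E}-1,\qquad|\theta|^2=\sum_d\|f(d)\|^2+\sum_c\|g(c)\|^2 .$$

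**Lemma 10.** *In the basic instance there is $\psi_0(m)>0$ with the following property. If $\psi\ge\psi_0$ and $\max|L|\le mN\psi$, then $\gamma(\theta)\ge\psi$. Moreover, the derivative of $\mathcal E$ is at most $-2\psi\mathcal E$ along some direction $Y$ with $\|Y\|_\infty\le\|\theta\|_\infty$ and $|Y|\le|\theta|$.*

*Proof.* Let $P_d$ be the predicted mass of the tokens $c\not\sim d$, and let $P=\mathbb E_dP_d$. The KL divergence at $d$ is at least $P_d$ and at most $2m\mathcal E$. In particular $P\le\mathcal E$. For large $\psi_0$, Pinsker's inequality gives $\hat p(c\mid d)\ge1/N$ whenever $c\sim d$. Thus
$$L(d,c)-L(d,c')\ge\psi+1\qquad(c\sim d,\ c'\not\sim d),\tag{C.1}$$
which proves the margin bound.

Put $q(d,c)=p(c\mid d)-\hat p(c\mid d)$. For $c\sim d$ put $x=\log(\hat p/p)$, and let $J=-\mathbb E_d\sum_{c\sim d}qx\ge0$. Since $e^x-1-x\le x(e^x-1)$,
$$\mathcal E=P+\mathbb E_d\sum_{c\sim d}p\,(e^x-1-x)\le P+J .$$
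The logits are homogeneous of degree two, and $\sum_cq=0$. So the negative derivative along $\theta$ is
$$2\,\mathbb E_d\sum_cq\log(N\hat p/2)\ge2\big[(\psi+1)P-J\big]\ge2\big[(\psi+1)\mathcal E-(\psi+2)J\big].$$
If $(\psi+2)J\le\mathcal E$, take $Y=\theta$.

Otherwise let $q_*=\max_{c\sim d}|q(d,c)|$, and let $c$ be a token attaining it. Since $|x|\le N|q|$, we have $J\le N^2q_*^2$. Hence $q_*\ge N^{-1}\sqrt{\mathcal E/(\psi+2)}$.

Define $c'_i=c_i$ if $q((i,c_i),c)\ge0$, and $c'_i=-c_i$ otherwise. Let $Y$ move only $g(c)$, in the direction $\frac12(g(c')-g(-c'))$. It satisfies both norm bounds. By (C.1), each context $d$ with $c\sim d$ contributes at least $|q(d,c)|\psi/(4m)$ to the negative derivative. The other contexts together contribute at least $-P\max|L|$. The negative derivative is therefore at least
$$\psi\Big(\frac{q_*}{4m}-mN\mathcal E\Big).$$
This exceeds $2\psi\mathcal E$ for large $\psi_0$, because $(\psi+2)\mathcal E\to0$ as $\psi\to\infty$. ∎

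**Proof of Theorem 4(a).** Let $\varepsilon=\delta^2/(441m)$, and apply Section B.3 with $\lambda=0$. At the time $t_1$ with $\mu t_1^2=\ell$, (B.5) gives $\psi\ge2\ell-\log(4mN)-1$. Also $t_1+\sigma\le(1+\xi)t_1$. Choose $\ell$ large and then $\xi$ small, so that at $t=t_1$,
$$\psi>\psi_0,\qquad\psi/(t+\sigma)^2\ge2\mu(1-\varepsilon).\tag{C.2}$$

Since $\|\theta\|_\infty\le t+\sigma$, (C.2) implies $\max|L|\le\psi/\mu<mN\psi$. So Lemma 10 applies with room to spare. A sign flow decreases $\mathcal E$ at the fastest rate available to velocities of sup norm at most one. Thus $\dot\psi\ge2\psi/(t+\sigma)$, and $\psi/(t+\sigma)^2$ is nondecreasing.

It follows that (C.2) holds for all $t\ge t_1$, and that $\mathcal E\to0$. Apply Lemma 2 to $\theta/(t+\sigma)$. ∎

**Proof of Theorem 4(b).** Up to a constant change of time, gradient flow is
$$\dot f(d)=\frac1{2m}\sum_cq(d,c)g(c),\qquad\dot g(c)=\frac1{2m}\sum_dq(d,c)f(d).$$
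The Gram matrix of these $2m+N$ vectors obeys a smooth autonomous equation that does not depend on $w$. Its initial value converges in probability to $(\sigma^2/3)I$ as $w\to\infty$.

We first solve the flow from that limiting Gram matrix. Put $u_i=\sqrt2\,a_i$, $v_i=\sqrt N\,\hat g(i)$ and $\gamma_2=1/(m\sqrt{2N})$. Substitution verifies that the logits are $\ell(t)bc_i$, that the sums $f(i,+)+f(i,-)$ and all other Fourier coefficients of $g$ stay fixed, and that
$$u_i=u_i(0)\cosh\phi+v_i(0)\sinh\phi,\qquad v_i=u_i(0)\sinh\phi+v_i(0)\cosh\phi,$$
$$\ell=\frac{\sigma^2\sinh2\phi}{3\sqrt{2N}},\qquad\dot\phi=\gamma_2(1-\tanh\ell),\qquad\phi(0)=0 .$$
Hence $\phi\to\infty$, $\psi=2\ell+O(1)$, and $|\theta|^2=\frac23m\sigma^2\cosh2\phi+O(1)$. In particular, $\psi/|\theta|^2\to\gamma_2$.

Fix $0<\varepsilon'<1/2$. By continuous dependence on the initial Gram matrix, for large $w$ and with probability at least $0.99$, the actual flow reaches a state with
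$$\psi>\psi_0,\qquad\psi/|\theta|^2\ge\gamma_2(1-\varepsilon').$$
These inequalities imply $\max|L|\le|\theta|^2/2<mN\psi$. With gradients taken in the norm $|\cdot|$, Lemma 10 gives $|\theta||\nabla\mathcal E|\ge2\psi\mathcal E$. Therefore
$$\frac d{dt}\log\psi=\frac{|\nabla\mathcal E|^2}{\psi\mathcal E}\ge\frac{2|\nabla\mathcal E|}{|\theta|}\ge\frac d{dt}\log|\theta|^2 ,$$
so both inequalities persist. Also $\dot\psi\ge2\gamma_2\psi\mathcal E$, which forces $\mathcal E\to0$.

Finally, rescale to $|\theta|=1$, and put $W=\sum_c\|g(c)-\sum_ic_i\hat g(i)\|^2$. Averaging the margins and using Parseval's identity gives
$$\gamma_2(1-\varepsilon')\le\gamma\le2\gamma_2\sum_i\langle u_i,v_i\rangle\le\gamma_2(1-W).$$
Thus $\|\Delta_{c,i}-2\hat g(i)\|\le2\sqrt{\varepsilon'}$, while $\|\Delta_{c,i}\|\ge\gamma\ge\gamma_2/2$. Taking $\varepsilon'$ small in terms of $m$ and $\delta$ proves the claim. ∎

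## Appendix D. Constrained minimizers

**Reduction to margins.** Suppose a reference code of width $w^\circ$ has entries in $[-1,1]$. Suppose also that, for each training context $d$, its logits are constant on $\{c\sim d\}$ and lower by at least $\Gamma>0$ elsewhere.

For $w>w^\circ$, take $\lfloor(w-1)/w^\circ\rfloor$ copies of it, scaled by $R$. Add one neuron with $f\equiv R$ and $g(c)=w\log p(c)/R$, and set the remaining neurons to zero. For large $R$ this lies in the box. It has exactly the right probability ratios among admissible tokens, so its excess loss is $O(e^{-R^2\Gamma(1-w^\circ/w)})$.

A minimizer does at least as well. Its probabilities on inadmissible tokens are $O(\mathcal E)$, and by Pinsker's inequality those on admissible tokens are bounded below. After dividing its parameters by $R$, we obtain
$$L(d,c)-L(d,c')\ge\Gamma(1-w^\circ/w)-O(R^{-2})\qquad(c\sim d,\ c'\not\sim d).\tag{D.1}$$

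**Proof of Theorem 5(a).** Use the majority code as the reference, with $\Gamma=2\mu$, and apply Lemma 2. ∎

**Proof of Theorem 5(b).** Put $\rho=r/m$. Since $\Lambda\le1$, we may assume that $\rho$ is below a small absolute constant. For a scalar function $g:\{\pm1\}^m\to[-1,1]$, write $\hat g(S)$ for its Fourier coefficients and $\hat g=(\hat g(i))_i$.

*Step 1: margins are governed by degree one.* Let $d$ be uniform with $|d|=j\le r$. Obtain $d'$ by negating $h$ uniformly chosen revealed entries. Put
$$\bar g(d)=\mathbb E[g(c)\mid c\sim d]=\sum_S\hat g(S)\prod_{i\in S}d_i .$$
In $\mathbb E[\bar g(d)-\bar g(d')\mid d]$, a term with $S\subseteq\operatorname{supp}d$ is multiplied by twice the probability that an odd number of its entries are negated. This multiplier is at most $2|S|h/j$, with equality for $|S|\le1$.

The monomials are orthogonal, with mean squares at most $(j/m)^{|S|}$. So the terms of degree at least two have total mean square at most
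$$(2h/j)^2\max_{k\ge2}k^2(j/m)^k=(4h/m)^2 .$$
For any $|f|\le1$, the quantity $M_{j,h}(f,g)=\mathbb E[f(d)(\bar g(d)-\bar g(d'))]$ therefore satisfies
$$\Big|M_{j,h}(f,g)-\frac{2h}j\,\mathbb E[f(d)\,\hat g\cdot d]\Big|\le\frac{4h}m.\tag{D.2}$$

*Step 2: most neurons are nearly extremal.* Define
$$\Phi_j(y)=\frac2j\,\mathbb E_{|d|=j}|y\cdot d|,\qquad B=\max_g\Phi_r(\hat g).$$
Averaging over deletion of one revealed entry shows that $\Phi_j\le\Phi_{j-1}$. Taking $g=\operatorname{sign}\sum_ic_i$ and applying Khintchine's inequality twice gives $B\ge(rm)^{-1/2}$.

Let $g^\circ$ attain $B$, and put $f^\circ(d)=\operatorname{sign}(\hat g^\circ\cdot d)$. Use all images of this neuron under signed permutations of the concepts as the reference code. Its logits depend only on $j=|d|$ and the number $h$ of disagreements. The drop from zero disagreements to $h\ge1$ is $M_{j,h}(f^\circ,g^\circ)\ge B-4/m>0$.

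For large $w$ and $R$, (D.1) and (D.2) now show that a rescaled minimizer satisfies
$$B-5/m\le\operatorname{avg}_kM_{r,1}(f_k,g_k)\le\operatorname{avg}_k\Phi_r(\hat g_k)+4/m .$$
The nonnegative deficits $1-\Phi_r(\hat g_k)/B$ thus have average at most $9\sqrt\rho$. At least half the neurons have deficit at most $18\sqrt\rho\le1/2$. Fix such a neuron $g$.

*Step 3: the neuron is nearly Boolean.* Put
$$v=\frac2r\,\mathbb E_{|d|=r}[\operatorname{sign}(\hat g\cdot d)\,d],\qquad X=v\cdot c .$$
Then $|v|_\infty\le2/m$. Also $v\cdot y\le\Phi_r(y)$ for all $y$, with equality at $y=\hat g$. Applying this to the degree-one coefficients of $\operatorname{sign}X$ gives
$$(1-18\sqrt\rho)B\le\mathbb E[Xg]\le\mathbb E|X|\le B .$$
It follows that
$$B/2\le|v|_2\le\sqrt2B,\qquad|v|_\infty/|v|_2\le4\sqrt\rho,\qquad\mathbb E\big[|X|(1-|g|)\big]\le18\sqrt\rho\,B .$$

By the Berry–Esseen theorem, the distribution function of $X/|v|_2$ is within $C|v|_\infty/|v|_2$ of the standard normal one. Hence $\Pr(|X|\le\rho^{1/4}B)\le C\rho^{1/4}$. Splitting on this event gives
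$$\omega:=\mathbb E(1-g^2)\le C\rho^{1/4}.$$

*Step 4: the neuron has large influence.* Let $\partial_ig=\frac12(g(c_{i\to+})-g(c_{i\to-}))$ and $I(g)=\sum_i\mathbb E(\partial_ig)^2$. Put $\tilde g=g+\frac12g(1-g^2)$. For small $\rho$,
$$\mathbb E[X\tilde g]\ge B/2-\tfrac12|v|_2\sqrt\omega\ge B/4 .$$
Expanding the difference of cubes along an edge gives
$$\mathbb E\,\partial_i\tilde g=\tfrac32\,\mathbb E\big[(1-g^2)\,\partial_ig\big]+\mathbb E(\partial_ig)^3 .$$
Since $\mathbb E[X\tilde g]=\sum_iv_i\,\mathbb E\,\partial_i\tilde g$, Cauchy–Schwarz yields
$$B/4\le\tfrac32|v|_2\sqrt{\omega I(g)}+|v|_\infty I(g).$$
Dividing by $B$ gives $1/4\le C\sqrt{\rho^{1/4}I(g)}+2\sqrt\rho\,I(g)$. Therefore $I(g)\ge\rho^{-1/4}/C$.

This holds for at least half the neurons, while $\sum_i\hat g_k(i)^2\le1$ holds for all of them. We conclude that
$$\Lambda=\frac{\operatorname{avg}_k\sum_i\hat g_k(i)^2}{\operatorname{avg}_kI(g_k)}\le C\rho^{1/4}.\qquad∎$$
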